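# Dimensionality Reduction for One of Several Feature Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In joint dimensionality reduction, a response depends on each of several feature vectors through a low-dimensional embedding, which may select only a few variables. Existing guarantees recover all the embeddings together, so the hardest one sets the sample size. This paper asks how many samples a single embedding needs when the others may remain out of reach. We answer the question up to constant factors, for any number of Gaussian feature vectors with any fixed ranks and with unequal dimensions and sparsity levels. The minimax error is governed by an effective sample size, defined by a system of inequalities that the link determines. The upper bound holds for every link, and the estimator is not told the link. The matching lower bound holds for differentiable links with bounded likelihood ratios.

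## 1 Introduction

The parts of a multi-modal data set often differ greatly in size. A study may record a few hundred clinical measurements, an image and a genome, and the analyst may want to interpret only the first. If the response depends on interactions between the parts, the longer feature vectors cannot be discarded. Yet there may be far too few samples to learn their embeddings.

Li and Bresler [1] studied two feature vectors of dimensions $n_1,n_2$, and bounded the larger of the two subspace errors. For light-tailed responses, their estimator uses $n_1+n_2$ samples up to logarithms. It uses $O(s_1s_2\log n_1\log n_2)$ samples when only $s_1$ and $s_2$ variables are active. We determine the optimal error of each embedding separately, for $L\ge2$ feature vectors. Write $D_j=s_j\log(1+n_j/s_j)$. The results are as follows:

1. Every link assigns to the $j$-th embedding an effective sample size $N_j(m)$ (*Section 2*). From $O(m)$ samples, one can achieve error $O(\sqrt{D_j/N_j(m)})$ (*Section 3*). For regular links this is optimal (*Section 4*).
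2. For two feature vectors, under the nonsingularity condition of [1], suppose the response is independent of the first vector alone. Then the first embedding has sample complexity of order
$$D_1+s_2\log\left(1+\sqrt{D_1n_2}/s_2\right)$$
(*Section 4*).
3. Without variable selection, the sample complexity is always a minimum of maxima of geometric means of the dimensions (*Section 4*). If $n_1\le\dots\le n_L$, a pure $L$-way interaction costs $\sqrt{n_{L-1}n_L}$ samples for every embedding but the last. Nested interactions give nested square roots (*Section 5*).

One-sided recovery is known for low-rank matrices in additive noise [3, 4] and for matrix completion [5]. In regression, a signal can be detected, and its strength estimated, before it can be learned [6, 7]. The form of item 2 echoes the sparse detection boundary of [6]. Li, Wen, Cheng and Bresler [2] proposed a tensor method for more than two feature vectors. For multi-index models with a single ambient dimension, the cost of efficient recovery is characterized in [8, 9], while the statistical cost is typically linear in the dimension. Our inequalities are a coarse relative of the state evolution equations in [10, 11, 12]. Those works take all dimensions proportional to the sample size. Here the ratios are unrestricted, and the answer depends on correlations that vanish at several different scales.

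The estimator contracts empirical Hermite tensors, as in [8, 13]. The lower bound uses the cavity method and replica expansions [14], together with moment recursions in the style of [15]. Its main new steps are an adapted basis and a bootstrap that controls all scales at once.

### 1.1 Weak Estimates in a Bilinear Model

The following heuristic motivates the definitions and is not used in the proofs. Suppose $y$ is correlated with $(u_1^Tx_1)(u_2^Tx_2)$. If $u_1$ were known, the average of $y(u_1^Tx_1)x_2$ over $m$ samples would be a multiple of $u_2$, plus noise of variance about $1/m$ per entry. After thresholding, its squared correlation with $u_2$ reaches $q$ when $m$ is about
$$c_2(q)=s_2\log(1+n_2q/s_2).$$
Using this weak estimate in place of $u_2$ leaves $mq$ effective samples for $u_1$. We therefore want both $m\ge c_2(q)$ and $mq\ge D_1$. The reasoning is circular, since it starts from $u_1$. We will show that every such circular argument can be realized, and that no estimator does better than the best one.

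### 1.2 Learning with Several Feature Vectors

Let $x_j\sim N(0,I_{n_j})$, $j=1,\dots,L$, be independent. We refer to the index $j$ as a *view*. The unknown matrix $U_j\in\mathbb R^{n_j\times r_j}$ has orthonormal columns and at most $s_j$ nonzero rows, where $2r_j\le s_j\le n_j$. The case $s_j=n_j$ means no variable selection. Put
$$n=\sum_j n_j,\quad r=\sum_j r_j,\quad x=(x_1,\dots,x_L),\quad U=\operatorname{diag}(U_1,\dots,U_L),\quad z=U^Tx.$$
The response $y\in\mathbb R$ obeys the Markov chain $x\to z\to y$, and the conditional law of $y$ given $z$ is the *link*. We observe $m$ i.i.d. copies of $(x,y)$.

As in [1], the error of an estimate $\widehat U_j$ with $r_j$ orthonormal columns is $\|\widetilde U_j^T\widehat U_j\|_F$, where the columns of $\widetilde U_j$ are an orthonormal basis of the complement of $U_j$. This error is a metric on subspaces, and it equals $\|(I-\widehat U_j\widehat U_j^T)U_j\|_F$.

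The link, and with it $L$ and the ranks, is fixed. Constants $c,C$, and those hidden in $\asymp$, may depend on the link. They never depend on $m$, the $n_j$, the $s_j$ or $U$.

## 2 Effective Sample Size

Define the symmetric Hermite tensors by $e^{w^Tz-\|w\|^2/2}=\sum_dH_d(z)[w,\dots,w]/d!$. A *moment tensor* is a tensor
$$Q=\mathbb E[\psi(y)H_{d+1}(z)],\qquad d\ge0,\quad \psi\text{ bounded}.$$
Polynomials in $\arctan y$ are dense in $L^2$, so the choices $\psi=\arctan^k$ span the moment tensors of each order. Gaussian conditioning gives
$$\mathbb E\big[\psi(y)H_{d+1}(x)[h_1,\dots,h_d,\cdot]\big]=U\,Q[U^Th_1,\dots,U^Th_d,\cdot].\tag{1}$$

Write $\mathbb R^r=\bigoplus_j\mathbb R^{r_j}$, and define the costs
$$c_j(q)=s_j\log(1+n_jq/s_j),\qquad D_j=c_j(1).$$
A *weighted vector* is a pair $(w,q)$, where $w\neq0$ lies in a single view $\mathbb R^{r_j}$ and $0<q\le1$. Take weighted vectors $(w_1,q_1),\dots,(w_d,q_d)$, allowing repetitions and $d=0$. The component of $Q[w_1,\dots,w_d,\cdot]$ in view $j$ is called a *contraction into view $j$*. Its *strength* is $mq_1\cdots q_d$.

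**Definition.** A finite set of weighted vectors is *self-sustaining* if each member $(w,q)$, say in view $j$, is a linear combination of contractions of members with strength at least $c_j(q)$. The *effective sample size* $N_j(m)$ is the supremum of all $N$ such that, for some self-sustaining set, the contractions of strength at least $N$ span $\mathbb R^{r_j}$. It is zero if there is no such $N$.

Clearly $N_j(m)\le m$, and $N_j(\lambda m)\ge\lambda N_j(m)$ for $\lambda\ge1$. Define
$$m_j^*=\inf\{m:N_j(m)\ge D_j\}.$$
Equivalently, $m_j^*$ is the infimum of the $m$ for which some self-sustaining set contains a basis of view $j$ with weight one.

Given an orthonormal basis of $\mathbb R^r$, let $h_\mu$ be the orthonormal Hermite polynomials in that basis, and let
$$\mathcal A=\{\mu:\mathbb E[h_\mu(z)\mid y]\ne0\}.$$
Write $q^\mu=\prod_aq_a^{\mu_a}$. When all ranks equal one, only the largest weight in each view matters, and the definition becomes
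$$m_j^*=\inf_{q\in[0,1]^L,\ q_j=1}\ \max_{i:\,q_i>0}\ \frac{q_i\,c_i(q_i)}{\max\{q^\mu:\mu\in\mathcal A,\ \mu_i>0\}}.\tag{2}$$

## 3 Dimensionality Reduction and Variable Selection

The estimator knows the ranks and the sparsity levels, and has one tuning integer $\kappa$. It splits the sample into $3r+1$ batches of size $M=\lfloor m/(3r+1)\rfloor$.

It works with *lists* of unit vectors, each lying in a single $\mathbb R^{n_j}$. A *list contraction* is the component in one view of the vector (1), where $h_1,\dots,h_d$ belong to the list, $\psi=\arctan^k$, and $d,k\le\kappa$. Every list contraction into view $j$ lies in the span of $U_j$.

Fix a set $\mathcal N_j$ of unit vectors such that $\log|\mathcal N_j|\le CD_j$, and $\|g\|\le2\max_{h\in\mathcal N_j}h^Tg$ for all $2s_j$-sparse $g$. A union of $\frac12$-nets, one for each support, will do. There are two operations on a list.

*Extend.* Estimate every list contraction by its batch average. Soft-threshold each estimate at each of the levels $u/\sqrt M$, $u=0,1,\dots,\kappa n$. For every set of at most $\kappa$ resulting vectors in one view, append an orthonormal basis of their span.

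*Fit view $j$.* Consider the numbers $h^Tg$, where $h\in\mathcal N_j$ and $g$ is a list contraction into view $j$. If there are $T$ of them, estimate each by a median of means with $\min\{M,\lceil8\log(\kappa T)\rceil\}$ groups. Choose $\widehat U_j$ with at most $s_j$ nonzero rows, and a vector $\widehat g$ in its span for each $g$, to minimize the largest difference between $h^T\widehat g$ and the estimate of $h^Tg$.

Start from an empty list $\mathcal H$, and repeat the following steps $r$ times. Each step uses a fresh batch.

*Step 1.* For each $i$, form a temporary list $\mathcal G_i$ from $\mathcal H$ and all nets $\mathcal N_j$ with $D_j\le D_i$. Extend $\mathcal G_i$.

*Step 2.* For each $i,j$ with $D_j\le D_i$, fit view $j$ from $\mathcal G_i$. Append the fitted columns to $\mathcal H$, and discard the temporary lists.

*Step 3.* Extend $\mathcal H$.

Finally, fit each view from $\mathcal H$ on the last batch, and output the result.

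**Theorem 1.** *For every link and every sufficiently large fixed $\kappa$, there is a constant $C$ with the following property. If $D_j\ge\log n$, then for every $U$, with probability at least $0.9$,*
$$\|\widetilde U_j^T\widehat U_j\|_F\le C\sqrt{\frac{D_j}{N_j(m/C)}}.$$

## 4 Optimal Sample Complexity

Let $\ell(y,z)$ be the density of the link with respect to the marginal law of $y$. Call the link *regular* if $\ell$ is continuously differentiable in $z$ and, for some $\Lambda\ge2$,
$$\Lambda^{-1}\le\ell\le\Lambda,\qquad\|\nabla_z\ell\|\le\Lambda(1+\|z\|)^\Lambda.$$
One example is logistic classification with a polynomial logit and any fixed label-flip probability in $(0,\frac12)$. Another is a smooth bounded regression function with bounded gradient, observed in logistic noise.

**Theorem 2.** *For every regular link there is a constant $C$ with the following property. If $D_j\ge C\log n$, then for every estimator, even one that knows the link, there is a $U$ for which, with probability at least $0.9$,*
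$$\|\widetilde U_j^T\widehat U_j\|_F\ge\frac1C\min\left\{1,\sqrt{\frac{D_j}{N_j(Cm)}}\right\}.$$

Together with $N_j(\lambda m)\ge\lambda N_j(m)$, the two theorems give the sample complexity.

**Corollary 1.** *Under the conditions of Theorem 2, $Cm_j^*/\epsilon^2$ samples suffice for error $\epsilon\le1$. With fewer than $cm_j^*$ samples, the worst-case error is at least $c$. Both statements hold with probability at least $0.9$.*

The next corollary treats the setting of [1]. It applies, for instance, to bilinear logistic classification with label noise.

**Corollary 2.** *Let $L=2$ and $r_1=r_2$. Suppose that $\mathbb E[\psi(y)z_1z_2^T]$ is nonsingular for some bounded $\psi$, and that $y$ is independent of $x_1$. Then*
$$m_1^*\asymp D_1+s_2\log\left(1+\frac{\sqrt{D_1n_2}}{s_2}\right),$$
*and for $m>m_1^*$,*
$$N_1(m)=m\min\left\{1,\frac{s_2}{n_2}\left(e^{m/s_2}-1\right)\right\}.$$

Thus, in the range $\max\{m_1^*,s_2\}\ll m\ll D_2$, the optimal error for the first embedding falls exponentially in $m/s_2$. The second embedding cannot yet be recovered there.

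**Corollary 3.** *Suppose $s_i=n_i$ for all $i$, and $m_j^*<\infty$. Then $m_j^*\asymp\min_\alpha\max_\beta G_{\alpha\beta}$, where the $G_{\alpha\beta}$ are finitely many geometric means $(n_{i_1}\cdots n_{i_k})^{1/k}$. The indices may repeat, and they depend only on the link and on $j$.*

## 5 Discussions

### 5.1 Three or More Feature Vectors

Take all ranks equal to one, $s_j=n_j$, and $n_1\le\dots\le n_L$. For a family $\mathcal F$ of sets of views, let $y\in\{-1,1\}$ satisfy
$$\mathbb E[y\mid z]=\frac1{2|\mathcal F|}\sum_{F\in\mathcal F}\prod_{j\in F}\tanh z_j.$$
This link is regular, and only the monomials $\prod_{j\in F}q_j$ matter in (2). Up to constants, we may replace $c_j(q)$ by $n_jq$.

*Pure interaction.* Let $\mathcal F=\{\{1,\dots,L\}\}$. The constraints are $n_iq_i^2\le mq_1\cdots q_L$. Multiplying the last two gives $m\ge\sqrt{n_{L-1}n_L}$. This value is attained by $q_L=\sqrt{n_{L-1}/n_L}$, with all other weights equal to one. Hence
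$$m_j^*\asymp\sqrt{n_{L-1}n_L}\qquad\text{for all }j<L.$$
Above the threshold, $N_1\asymp m\min\{1,m/n_L\}$. So the error for $U_1$ drops from order one to order $\sqrt{n_1/n_{L-1}}$ while $m$ changes by a constant factor.

*Main effects.* Let $\mathcal F=\{\{2\},\{3\},\{1,2,3\}\}$. Then $q_i=\min\{1,m/n_i\}$ for $i=2,3$, and we need $mq_2q_3\ge n_1$. Hence
$$m_1^*\asymp\max\{(n_1n_2n_3)^{1/3},\ \sqrt{n_1n_3}\}.$$
Two terms that do not involve $x_1$ have made its embedding cheaper.

*Nested interactions.* Let $\mathcal F$ consist of the sets $\{j,\dots,L\}$. Put $T_j=mq_j\cdots q_L$ and $T_{L+1}=m$. The largest admissible weights are $q_j=\min\{1,T_{j+1}/n_j\}$. For $t\le n_j$, we have $T_j\ge t$ exactly when $T_{j+1}\ge\sqrt{n_jt}$. We need $T_2\ge n_1$, so
$$m_1^*\asymp\sqrt{n_L\sqrt{n_{L-1}\cdots\sqrt{n_2n_1}}}.$$

### 5.2 Limitations

The estimator searches over nets, so unlike the algorithms of [1] it takes exponential time. The lower bounds in [8, 9] suggest that this is unavoidable for general links. Theorem 2 does not cover discontinuous links or unbounded likelihood ratios, such as those produced by additive Gaussian noise. For these we prove only the upper bound.

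## 6 Proofs

### 6.1 An Adapted Basis

Let $\phi_j(t)$ be the solution $q\ge0$ of $qc_j(q)=t$, so that $\phi_j(D_j)=1$. Since $c_j$ is increasing and concave,
$$\sqrt\lambda\,\phi_j(t)\le\phi_j(\lambda t)\le\lambda\phi_j(t)\qquad(\lambda\ge1).\tag{3}$$
For a basis vector $e_a$ in view $j$, write $c_a,\phi_a,D_a$ for $c_j,\phi_j,D_j$. The symbol $e^\mu$ lists each $e_a$ exactly $\mu_a$ times, and $1_a$ is the unit multi-index. Given *levels* $t_a\ge0$, put
$$q_a(t)=\min\{1,\phi_a(\max\{t,t_a\})\},\qquad q_a=q_a(0).$$
Call $a$ *weak* if $t_a<D_a$, and *strong* otherwise.

**Lemma 1.** *For every $m>0$ there are an orthonormal basis $(e_a)$ of $\mathbb R^r$, with each vector in a single view, and levels $t_a$, with the following properties.*

1. *If $\mu\in\mathcal A$, $\mu_a>0$ and $t>t_a$, then $mq(t)^\mu<t$.*
2. *The vectors of positive level are arranged in stages of nonincreasing level. A stage of level $t$ has a moment tensor $Q$, with $\psi=\arctan^k$, and a multi-index $\mu$ supported on this and earlier stages, such that $mq^\mu=t$. For each $a$ in the stage, $\mu_a>0$, and the component $w_a$ of $Q[e^{\mu-1_a},\cdot]$ in the view of $a$ is a nonzero multiple of $e_a$ plus a combination of vectors from earlier stages.*
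3. *A stage contains at most one weak vector $a$, and this vector has $\mu_a=1$.*

*The basis, the stages and their pairs $(Q,\mu)$ come from a finite collection that depends only on the link.*

*Proof.* Suppose some stages have been chosen. Let $F_j$ be the orthogonal complement of their vectors in view $j$. A *pattern* is a pair $(\nu,\delta)$, with $\nu$ a multi-index on the chosen vectors and $0\ne\delta\in\mathbb N^L$, such that
$$Q[e^\nu,f_1^{\delta_1},\dots,f_L^{\delta_L}]\ne0\tag{4}$$
for some $Q$ and some $f_j\in F_j$. By polarization, allowing different vectors of $F_j$ in different slots gives the same patterns. The *value* of a pattern at $t$ is
$$m\,q(t)^\nu\prod_j\min\{1,\phi_j(t)\}^{\delta_j}.$$

A subset of $\mathbb N^k$ has finitely many coordinatewise minimal elements (Dickson's lemma). The largest value is attained by a minimal pattern, so it is continuous in $t$. It is also at most $m$.

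If the largest value is less than $t$ for all $t>0$, complete the basis with vectors of level zero and stop. Otherwise, take the greatest $t$ at which it is at least $t$. Some minimal pattern has value exactly $t$ there. For this pattern, fix $Q$, and fix unit vectors $f_j\in F_j$ that maximize the absolute value of (4). The $f_j$ with $\delta_j>0$ form the next stage, of level $t$. The Lagrange condition gives the stated form of $w_a$.

Above $t$, every pattern of the new configuration has the value of a pattern of the old one. Hence the levels do not increase, and $mq^\mu=t$.

Suppose the weak vectors of the stage had total degree at least two. By (3), the value at $\lambda t$ would be at least $\lambda t$ for $\lambda$ slightly above one. This contradicts the choice of $t$, and proves property 3.

For property 1, consider the configuration consisting of all stages of level at least $t$. It does not contain $a$. So $\mu$ gives a pattern of this configuration, with value $mq(t)^\mu$. The next level is below $t$, so this value is less than $t$.

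Finally, fix the choices above once for each configuration and minimal pattern. The construction then has finite branching and at most $r$ stages. ∎

By continuity and monotonicity, property 1 gives
$$mq(t)^\mu\le\max\{t,t_a\}\qquad(t\ge0,\ \mu\in\mathcal A,\ \mu_a>0).\tag{5}$$

**Lemma 2.** *Let $t_*$ be the least level in view $j$. If $t_*\ge D_j$, then $N_j(m)=t_*$. Otherwise $N_j(m)\le D_j$.*

*Proof.* The contraction $w_a$ has strength $t_a/q_a\ge c_a(q_a)$, and earlier vectors of the same view have weight at least $q_a$. By induction over the stages, the set $\{(e_a,q_a):t_a>0\}$ is self-sustaining. So $t_*\ge D_j$ implies $N_j(m)\ge t_*$.

Now take any self-sustaining set. Let $t$ be the least nonnegative number such that $q_a(t)\ge q$ for every member $(w,q)$ and every $a$ with $w^Te_a\ne0$. We claim that $t=0$.

If not, one of these constraints first becomes true at $t$, which forces $t_a<t=qc_a(q)$. Some contraction of strength at least $c_a(q)$ has a nonzero $e_a$-component. Expanding its arguments in the basis gives $\mu\in\mathcal A$ with $\mu_a>0$ and $mq(t)^{\mu-1_a}\ge c_a(q)$. Then $mq(t)^\mu\ge t$, contrary to property 1.

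Suppose that the contractions of strength at least $N\ge D_j$ span view $j$. By the claim and the same expansion, each $a$ in this view has some $\mu\in\mathcal A$ with $\mu_a>0$ and $mq^{\mu-1_a}\ge N$. Since $q_a(N)=1$, we get $mq(N)^\mu\ge N$. Property 1 gives $N\le t_a$, and so $N\le t_*$. ∎

### 6.2 Proof of Theorem 1

Apply Lemma 1 with $\bar m=M/\lambda$ in place of $m$, where $\lambda$ is a large constant. The constants below do not depend on $\lambda$. By Lemma 2 we may assume $t_*\ge D_j$, since otherwise the claim is trivial. We use only the stages of level $t\ge t_*$. They satisfy $\bar m\ge t\ge\log n\ge1$.

Say that a list *represents* $e_a$ if there is a combination $v$ of boundedly many of its members in the view of $a$, with coefficients at most $Cq_a^{-1/2}$, such that
$$\|U^Tv-e_a\|\le C\lambda^{-1/2}.$$
The constants may grow from stage to stage. The number of terms will be bounded independently of $\kappa$.

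Suppose all vectors in $e^{\mu-1_a}$ are represented, where $\mu$ belongs to the stage of $a$. By (1) and multilinearity, there is a combination of boundedly many list contractions such that
$$g=\sum_k\gamma_kg_k,\qquad|\gamma_k|^2\le\frac{C\bar mq_a}{t_a},\qquad\|g-Uw_a\|\le C\lambda^{-1/2}.\tag{6}$$
The probabilities below are conditional on the earlier batches.

**Lemma 3.** *Let $a$ be weak. Suppose the earlier stages and the other vectors of its stage are represented. For any fixed $\epsilon>0$, the extended list represents $e_a$ with probability at least $1-\epsilon$.*

*Proof.* Let $a$ be in view $i$, and consider one $g_k$ in (6), with arguments $h_1,\dots,h_d$. Let $P$ project onto the span of $U_i$ and of those arguments that lie in view $i$. The component of a summand orthogonal to this span is
$$\psi(y)H_d(x)[h_1,\dots,h_d]\cdot(I-P)x_i,$$
and its two factors are independent. The rank of $P$ is bounded. So, after adding and subtracting an independent Gaussian vector in the range of $P$, we can write the batch average as
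$$g_k+(\zeta+\omega Z)/\sqrt M.$$
Here $\mathbb E\|\zeta\|^2+\mathbb E\omega^2\le C$, and $Z\sim N(0,I_{n_i})$ is independent of the scalar $\omega$.

Let $\tilde g_k$ be this average, soft-thresholded at $u/\sqrt M$. Thresholding is 1-Lipschitz, and it moves each of the at most $s_i$ active entries by at most $u/\sqrt M$. Also, $\mathbb E(|Z_1|-b)_+^2\le e^{-b^2/2}$ for $b\ge0$. By Markov's inequality, for a given $u$, the following bounds hold for all $k$ with probability at least $1-\epsilon$:
$$M\|U^T(\tilde g_k-g_k)\|^2\le C(1+u^2s_i),\qquad M\|\tilde g_k-g_k\|^2\le C\big((1+u^2)s_i+n_ie^{-cu^2}\big).$$

If $n_iq_a\le s_i$, take $u=0$. Otherwise take the least integer $u$ with $cu^2\ge\log(1+n_iq_a/s_i)$. Note that $c_a(q_a)=t_a/q_a\ge1$. In both cases, the two right sides are at most $Cc_a(q_a)$ and $Cc_a(q_a)/q_a$.

By (6), $|\gamma_k|^2/M\le C/(\lambda c_a(q_a))$. Hence $v=\sum_k\gamma_k\tilde g_k$ satisfies
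$$\|U^Tv-w_a\|\le C\lambda^{-1/2},\qquad\|v\|^2\le C/q_a.$$
The extended list contains an orthonormal basis of the span of the $\tilde g_k$, and we expand $v$ in that basis. It remains to subtract the representations of the earlier vectors in $w_a$, whose weights are at least $q_a$, and to rescale. ∎

**Lemma 4.** *Suppose $M\ge C(D_i+\log(2+|\mathcal G|))$, and fit view $i$ from the list $\mathcal G$. With probability at least $1-1/\kappa$, every list contraction into view $i$ is within $C\sqrt{(D_i+\log(2+|\mathcal G|))/M}$ of the fitted subspace.*

*Proof.* For variables of variance at most $V$, a median of means with $B\le M$ groups has error at most $C\sqrt{VB/M}$, with probability at least $1-e^{-B/8}$ [16]. Our variances are bounded, because all arguments are unit vectors. By a union bound, the largest error $\Delta$ has the stated order. The truth is feasible in the fit, so $|h^T(\widehat g-g)|\le2\Delta$ for all $h\in\mathcal N_i$. Since $\widehat g-g$ is $2s_i$-sparse, $\|\widehat g-g\|\le4\Delta$. ∎

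*Proof of Theorem 1.* We show that after round $k$, the list $\mathcal H$ represents the first $k$ stages. Throughout, $\log(2+|\mathcal H|)\le C\log n$ and $\log(2+|\mathcal G_i|)\le C(D_i+\log n)$.

Consider a stage of level $t$. If it has no strong vector, Lemma 3 applies in Step 3. Otherwise, among the views of its strong vectors, let $i$ have the largest $D_i$. Then $D_i\le t$.

For every view $i'$, the convex hull of $U_{i'}^T\mathcal N_{i'}$ contains the ball of radius $\frac12$, by the defining property of the net. By Carathéodory's theorem, the nets in $\mathcal G_i$ therefore represent the strong vectors of the stage exactly. By Lemma 3, the extended list $\mathcal G_i$ also represents the weak vector, if there is one.

For a strong vector $a$, (6) and Lemma 4 now place $Uw_a$ within
$$C\lambda^{-1/2}+C\sqrt{\bar m/t}\,\sqrt{t/M}\le C\lambda^{-1/2}$$
of the subspace fitted in Step 2. The earlier vectors of that view are strong and already represented. So after Step 2, $\mathcal H$ represents $e_a$. After Step 3 it also represents the weak vector, by Lemma 3. This completes the induction.

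In the final fit, (6) and Lemma 4 give, for each $a$ in view $j$, a vector $U_jw_a'$ within $C\sqrt{D_j/t_*}$ of the fitted subspace, where $\|w_a'-w_a\|\le C\lambda^{-1/2}$. The $w_a$ form one of finitely many bases of $\mathbb R^{r_j}$. So for large $\lambda$, the matrix with columns $w_a'$ has a bounded inverse. The error is therefore at most $C\sqrt{D_j/t_*}$, and $t_*=N_j(\bar m)$.

The two lemmas were used boundedly many times. Taking $\epsilon$ small and $\kappa$ large keeps the failure probability below $0.1$. ∎

### 6.3 Proof of Theorem 2

Apply Lemma 1 with $\bar m=C_0m$ in place of $m$, where $C_0$ is a large constant. We put a product prior on the columns $v_a=Ue_a$.

For $a$ in view $i$, let
$$s=\lfloor s_i/(2r_i)\rfloor,\qquad K=\lfloor n_i/(2r_is)\rfloor.$$
Then $s\log(1+Kq)\asymp c_a(q)$ for all $q\ge0$. Reserve for $a$ its own set of $2sK$ coordinates, divided into $s$ blocks, each with two halves of length $K$. If $a$ is strong, let $v_a$ be a fixed coordinate vector in this set. If $a$ is weak, let
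$$v_a=\frac1{\sqrt s}\sum_{l=1}^s(f_l\cos\theta_l+f_l'\sin\theta_l).$$
Here $f_l$ and $f_l'$ are uniform coordinate vectors in the two halves of block $l$, $\theta_l$ is a uniform angle, and all are independent. The resulting $U$ satisfies the model assumptions.

Let $\vartheta^0$ collect all these random parameters, and let $\vartheta^1$ be a fresh draw from the posterior. Superscripts indicate which parameter is used. Put
$$R_a=\langle v_a^0,v_a^1\rangle,$$
and write $\|\cdot\|_p$ for the $L^p$ norm. For the last sample $(x,y)$, put $z^k=(U^k)^Tx$, $\ell^k=\ell(y,z^k)$ and $\sigma_a^k=\partial_a\ell^k/\ell^k$.

**Lemma 5.** *For each $a$ there is a function $\Gamma(\vartheta^0,\vartheta^1)\ge0$ with the following properties. For a constant $C$ and an even integer $d$, both independent of $p\ge2$,*
$$G_p:=\|\Gamma\|_{2p}\le C\max_{\mu\in\mathcal A,\ \mu_a>0}\ \prod_b\|R_b\|_{dp}^{(\mu-1_a)_b}.\tag{7}$$
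*Moreover, $\mathbb E\sigma_a^0\sigma_a^1\le\mathbb E\Gamma$. If $\theta$ is one of the angles of $v_a^0$, and $\Phi(\vartheta^0,\vartheta^1)$ is smooth in the angles, then*
$$\Big|\partial_\theta\mathbb E[\Phi\mid\vartheta^0]-\mathbb E[\partial_\theta\Phi\mid\vartheta^0]\Big|\le\frac ms\,\mathbb E\big[|\Phi|\Gamma\mid\vartheta^0\big].\tag{8}$$

*Proof.* Under $\mathbb E_-$, let $\vartheta^0$ be the truth, and let $\vartheta^1,\vartheta^2,\dots$ be independent draws from the posterior given the first $m-1$ samples. This sequence is exchangeable. Under $\mathbb E_*$, let the last $x$ and $y$ be independent, with their marginal laws. Let $Z$ be the average of $\ell(y,U^Tx)$ over this posterior. By Bayes' rule,
$$\mathbb EF=\mathbb E_-\mathbb E_*[F\ell^0\ell^1/Z]$$
for any function $F$ of $(\vartheta^0,\vartheta^1,x,y)$. The same holds conditionally on $\vartheta^0$. In particular, the laws of $(\vartheta^0,\vartheta^1)$ under $\mathbb E$ and $\mathbb E_-$ have a density ratio between $\Lambda^{-3}$ and $\Lambda^3$.

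By the geometric series, we may replace $1/Z$ in this formula by
$$\Lambda^{-1}\sum_{\tau\ge1}\Pi_\tau,\qquad\Pi_\tau=\prod_{k=2}^\tau(1-\ell^k/\Lambda).$$
Each factor lies in $[0,\beta]$, where $\beta=1-\Lambda^{-2}$.

Fix the draws. Let $\rho_{\tau,b}$ be the length of the projection of $v_b^0$ onto the span of $v_b^1,\dots,v_b^\tau$. Expand $\ell=\sum_\mu\zeta_\mu(y)h_\mu(z)$, where $\zeta_\mu=\mathbb E[h_\mu\mid y]$. Different columns use disjoint coordinates, so Mehler's formula gives
$$\big\|\mathbb E_*[\partial_a\ell^0\mid y,z^1,\dots,z^\tau]\big\|_2^2=\sum_{\mu:\,\mu_a>0}\mu_a\|\zeta_\mu\|_2^2\,\rho_\tau^{2(\mu-1_a)}\le C\gamma_\tau^2.\tag{9}$$
Here $\gamma_\tau$ is the maximum of $\rho_\tau^\nu$ over the finitely many minimal elements $\nu$ of $\{\mu-1_a:\mu\in\mathcal A,\ \mu_a>0\}$. We used $\sum_\mu\mu_a\|\zeta_\mu\|_2^2=\mathbb E_*(\partial_a\ell)^2<\infty$. Define
$$\Gamma=C\,\mathbb E_-\Big[\sum_\tau\tau\beta^\tau\gamma_\tau\ \Big|\ \vartheta^0,\vartheta^1\Big].$$

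By (9) and Cauchy–Schwarz, $|\mathbb E_*[\partial_a\ell^0\,\partial_a\ell^1\,\Pi_\tau]|\le C\beta^\tau\gamma_\tau$. Summing over $\tau$ gives the bound on $\mathbb E\sigma_a^0\sigma_a^1$.

For (8), put $g=\partial_\theta v_a^0$. Differentiating the likelihood and using the symmetry of the samples shows that the difference in (8) equals $m\,\mathbb E[\Phi\sigma_a^0\,g^Tx\mid\vartheta^0]$. The vector $g$ is orthogonal to all columns of $U^0$, and $|g^Tv_a^k|\le1/s$ for all $k$. Gaussian integration by parts along $g$ gives
$$\mathbb E_*[\partial_a\ell^0\,(g^Tx)\,\ell^1\Pi_\tau]=\mathbb E_*[\partial_a\ell^0\ g^T\nabla_x(\ell^1\Pi_\tau)].$$
The last factor is a function of $(y,z^1,\dots,z^\tau)$, with $L^2$ norm at most $C\tau\beta^\tau/s$. Applying (9) and summing over $\tau$ proves (8).

For (7), let $S=\sum_{0\le k<k'\le\tau}|\langle v_b^k,v_b^{k'}\rangle|$. Then $\rho_{\tau,b}\le2S$. This is trivial if $S\ge\frac12$, and otherwise it holds because the Gram matrix of $v_b^1,\dots,v_b^\tau$ is at least $I/2$. By exchangeability, $\|\rho_{\tau,b}\|_p\le C\tau^2\|R_b\|_p$. The inequalities of Jensen, Minkowski and Hölder now give (7), for any $d\ge2\max\{1,\max_\nu|\nu|\}$. ∎

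The next lemma converts a bound on $\Gamma$ into a bound on the overlap $R_a$.

**Lemma 6.** *Let $a$ be weak. For even $p\ge\log n$, let $\xi_p>0$ satisfy $\xi_{2p}\le2\xi_p$. Suppose that whenever $\xi_p\le1$,*
$$mG_p\le10^{-4}s\log(1+K\xi_p),\qquad p\le s\xi_p\log(1+K\xi_p).\tag{10}$$
*Then $\|R_a\|_p\le C_1\xi_p$ for all these $p$, where $C_1\ge1$ is an absolute constant.*

*Proof.* Let $J$ count the blocks with $f_l^0=f_l^1$, and put $B_p=s/K+s\xi_p$. We first show that
$$\|J\|_p\le3B_p+\tfrac18\|J\|_{2p}.\tag{11}$$
This is trivial if $\xi_p>1$, so let $\xi=\xi_p\le1$. Then $B_p\ge1$, by (10) and $p\ge\log(1+K)$.

Let $Y=(1+J_-)^{p-1}$, where $J_-$ omits the first block from the count. Define
$$F_1(\theta)=\mathbb E[\mathbf 1(f_1^0=f_1^1)\,Y\mid\theta_1^0=\theta],\qquad F_2(\theta)=\mathbb E[Y\mid\theta_1^0=\theta].$$
At $\theta=\pi/2$ the data do not depend on $f_1^0$, so $F_1(\pi/2)=F_2(\pi/2)/K$. Put $A=100\,mG_p/s$. By (8), both functions satisfy
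$$|F'|\le AF+\frac ms\,\mathbb E[Y\Gamma\,\mathbf 1(\Gamma>100G_p)\mid\theta_1^0=\theta].$$
We have $\|\Gamma\,\mathbf 1(\Gamma>100G_p)\|_2\le100^{1-p}G_p$. So the integral of the last term over the circle is at most
$$I=2\pi A\,100^{-p}\,\|J+1\|_{2p}^{p-1}.$$

Apply Grönwall's inequality to $F_2$ from an arbitrary angle to $\pi/2$, and to $F_1$ from $\pi/2$ back to that angle. Averaging over the angle and using the symmetry of the blocks,
$$\mathbb EJ^p=s\,\mathbb EF_1\le e^{2\pi A}\Big(\frac sK\,\mathbb EY+2sI\Big).$$
By (10), $e^{2\pi A}\le\sqrt{1+K\xi}\le n$ and $4\pi As\le n$. Also $n^2100^{-p}\le\frac12\,8^{-p}$. With $X=\|J\|_p$, we obtain
$$X^p\le\frac sK\sqrt{1+K\xi}\,(X+1)^{p-1}+\frac12\Big(\frac{\|J\|_{2p}+1}8\Big)^p.$$

So either $X\le(\|J\|_{2p}+1)/8$, or $X\le(2s/K)\sqrt{1+K\xi}\,e^{p/X}$. In the second case $X\le2B_p$. Indeed, if $X>2B_p$, then $e^{p/X}\le\sqrt{1+K\xi}$ by (10), which gives $X\le2B_p$. This proves (11).

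Since $J$ is bounded and $B_{2p}\le2B_p$, iterating (11) gives $\|J\|_p\le4B_p$. The same argument applies to the $f_l'$, with the angle $0$ in place of $\pi/2$. Let $\bar J$ be the sum of the two counts. Then $\|\bar J\|_p\le8B_p$ and $|R_a|\le\bar J/s$. If $K\xi_p\ge1$, this gives $\|R_a\|_p\le16\xi_p$.

Suppose now that $K\xi_p<1$. Write $R_a=s^{-1}\sum_l\varrho_l$, one term for each block, and let a dot denote the derivative in $\theta_l^0$. Then $\ddot\varrho_l=-\varrho_l$, $|\dot\varrho_l|\le1$ and $\sum_l|\dot\varrho_l|\le\bar J$. Apply (8) to $\Phi=R_a^{p-1}\dot\varrho_l$. The term $\partial_\theta\mathbb E[\Phi\mid\vartheta^0]$ averages to zero over the circle. Summing over $l$ gives
$$s^2\,\mathbb ER_a^p\le p\,\mathbb E[R_a^{p-2}\bar J]+m\,\mathbb E[|R_a|^{p-1}\bar J\,\Gamma].$$
Here $\|\bar J\|_{2p}\le32s/K$. By (10), $p\le sK\xi_p^2$ and $mG_p\le sK\xi_p$. Hölder's inequality yields
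$$\|R_a\|_p^2\le32\xi_p^2+32\xi_p\|R_a\|_p,$$
which proves the lemma. ∎

Lemmas 5 and 6 bound the overlaps in terms of their own higher moments. We close this loop by treating all moments together.

**Lemma 7.** *For each $\eta\in(0,1)$ there are constants $C_0,\Theta_0$ such that, for every weak $a$ and every even $p\ge\log n$,*
$$\|R_a\|_p\le\eta\,\phi_a(\max\{\Theta_0p,t_a\}).$$

*Proof.* Let $\mathsf H(\Theta)$ be the claim with $\Theta$ in place of $\Theta_0$. Since $|R_a|\le1$, it holds once $\Theta$ is large enough in terms of the dimensions. So it suffices to show that $\mathsf H(2\Theta)$ implies $\mathsf H(\Theta)$ for all $\Theta\ge\Theta_0$.

Under $\mathsf H(2\Theta)$, we have $\|R_b\|_p\le q_b(2\Theta p)$ for every $b$, weak or strong. Fix a weak $a$, and put
$$T_p=\max\{\Theta p,t_a\},\qquad\xi_p=(\eta/C_1)\,\phi_a(T_p).$$
By (3), $\xi_{2p}\le2\xi_p$. By concavity of $c_a$,
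$$\Theta p\le T_p\le(C_1/\eta)^2\,\xi_p\,c_a(\xi_p).$$
If $\xi_p\le1$, then $q_a(2d\Theta p)\ge\xi_p$. Hence (7) and (5) give
$$C_0mG_p\le CT_p/\xi_p\le C(C_1/\eta)^2c_a(\xi_p).$$
Both conditions in (10) therefore hold when $C_0$ and $\Theta_0$ are large constants. Lemma 6 gives $\mathsf H(\Theta)$. ∎

*Proof of Theorem 2.* Take $\eta=1/(20\sqrt{r_j})$, and let $p$ be the least even integer with $p\ge\log n$. By the assumption on $D_j$, we have $D_j\ge\Theta_0p$. Let $a$ have the least level $t_*$ in view $j$. It suffices to prove the bound when $U$ is drawn from a prior.

*Case 1: $t_*<D_j$.* Lemma 7 gives $\|R_a\|_2\le\eta$. For any estimator,
$$\mathbb E\|\widehat U_j^Tv_a\|^2\le\sqrt{r_j}\ \mathbb E\big\|\mathbb E[v_av_a^T\mid\text{data}]\big\|_F\le\sqrt{r_j}\,\|R_a\|_2\le\tfrac1{20}.$$
The squared error is at least $1-\|\widehat U_j^Tv_a\|^2$. By Markov's inequality, it is at least $\frac12$ with probability at least $0.9$.

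*Case 2: $t_*\ge D_j$.* Now $t_*=N_j(\bar m)$, and all columns in view $j$ are fixed coordinate vectors. Since $q_a=1$, Lemmas 5 and 7 together with (5) give
$$m\,\mathbb E\sigma_a^0\sigma_a^1\le Ct_*.\tag{12}$$

By the Gilbert–Varshamov bound, there is a set $\mathcal P$ of $(s_j-r_j)$-sparse unit vectors on the other $n_j-r_j$ coordinates, with pairwise inner products at most $\frac34$ and $\log|\mathcal P|\ge cD_j$. Draw $u$ uniformly from $\mathcal P$, and replace $v_a$ by $\sqrt{1-\epsilon^2}\,v_a+\epsilon u$, where $\epsilon\le\frac12$. Distinct $u$ give subspaces at distance at least $\epsilon/2$. By rotation invariance, (12) still holds conditionally on $u$.

Erase those $n_j-r_j$ coordinates from the data. The law of what remains does not depend on $u$. Given $u$ and the remaining data, the erased coordinates have a density with respect to the standard Gaussian measure. This density depends only on their $m$ inner products with $u$. Its logarithmic derivative in the last of them is $\epsilon\,\mathbb E[\sigma_a^0\mid\text{data},u]$, and the others are symmetric.

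The Gaussian logarithmic Sobolev inequality [17] bounds the relative entropy of a density $F$ by $\frac12\int\|\nabla\log F\|^2F$. Take as reference the law in which the erased coordinates are independent standard Gaussians. This reference does not depend on $u$, so
$$I(u;\text{data})\le\tfrac12\epsilon^2m\,\mathbb E\sigma_a^0\sigma_a^1\le C\epsilon^2t_*.$$
Choose $\epsilon^2=c'D_j/t_*$ with $c'$ small. Since $D_j$ exceeds a large constant, Fano's inequality shows that no test identifies $u$ with probability above $0.1$. The error is therefore at least $\epsilon/4$ with probability at least $0.9$. ∎

### 6.4 Proof of Corollary 2

Let $q$ be the largest number in $(0,1]$ with $c_2(q)\le m$. Strengths never exceed $m$, so every weight in view 2 is at most $q$. Since $y$ is independent of $x_1$, every nonzero contraction into view 1 has an argument in view 2. Hence $N_1(m)\le mq$.

Conversely, suppose $mq\ge D_1$. Give weight $1$ to a basis of view 1, and weight $q$ to a basis of view 2. By nonsingularity, this set is self-sustaining, and $N_1(m)=mq$.

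With $u=m/s_2$, the condition $mq\ge D_1$ says that $m\ge D_1$ and $u(e^u-1)\ge D_1n_2/s_2^2$. The formula for $m_1^*$ follows from
$$(e^{u/2}-1)^2\le u(e^u-1)\le(e^u-1)^2.\qquad∎$$

### 6.5 Proof of Corollary 3

Replacing $c_i(q)$ by $n_iq$ changes $m_j^*$ by a factor of at most $1/\log2$. Lemmas 1 and 2 remain valid for these costs. Record an outcome of Lemma 1 by its stages and its set of weak vectors. There are finitely many outcomes. Keep those that occur for some $m$ and some dimensions, and in which all vectors of view $j$ are strong.

Given such an outcome and any $m$, assign weights stage by stage. A strong vector gets weight one. A weak vector $a$ in view $i$ gets the minimum of $1$, $mq^{\mu-1_a}/n_i$, and the earlier weights in its view. The resulting set is self-sustaining provided that $mq^\mu\ge n_i$ for every stage and every view $i$ in which that stage has a strong vector. So these conditions imply $m\ge m_j^*$. Conversely, if $m>m_j^*$, the actual outcome of Lemma 1 satisfies them, by Lemma 2.

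By induction, each weight is a minimum of products of ratios $m/n_i$. The conditions for one outcome are thus finitely many inequalities of the form $m^k\ge n_{i_1}\cdots n_{i_k}$. Take the maximum of the corresponding geometric means, and then the minimum over the outcomes. ∎
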